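# The Hedge Algorithm on Sets with Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization of convex Lipschitz losses over an arbitrary compact set $S\subset\mathbb R^n$, and ask when the regret can be bounded independently of $n$. The answer depends on the hole number $m_\epsilon(S)$, the largest number of points of $S$ that surround a gap of depth $\epsilon$. We give a recursive Hedge algorithm with regret $\tilde O(\epsilon T+\sqrt{T\log(2m_\epsilon)})$, and show that this bound is optimal in the worst case up to logarithmic factors. A family of sets of bounded diameter admits uniformly sublinear regret if and only if its hole numbers are bounded at every positive scale. We also prove a sharper bound, valid in any norm, which gives regret $O(\sqrt{T\log T\log(2h)})$ on every set of Helly number $h$. Finally, we construct sets on which the online problem is polynomially harder than the stochastic one.

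## 1. Introduction

Consider a decision maker who selects, in each round $t=1,\dots,T$, a probability distribution $x^{(t)}$ on a nonempty compact set $S\subset\mathbb R^n$. A loss function $\ell^{(t)}$ is then revealed in full. Performance is measured by the regret

$$R^{(T)}=\sum_{t=1}^T\mathbb E_{s\sim x^{(t)}}[\ell^{(t)}(s)]-\min_{s\in S}\sum_{t=1}^T\ell^{(t)}(s).$$

We write $V_T(S)$ for the infimum, over all strategies, of the worst-case regret against convex 1-Lipschitz losses.

When $S$ is convex, the gradient method of Zinkevich (2003) has regret $O(\sqrt T)$ in every dimension. When $S$ has $N$ elements, Hedge has regret $O(\sqrt{T\log N})$ (Cesa-Bianchi & Lugosi, 2006). Krichene et al. (2015) replace convexity of $S$ by $v$-uniform fatness: each point must lie in a convex subset that carries a fraction $v$ of the volume. For Lipschitz losses they obtain regret $O(\sqrt{T(n\log T+\log(1/v))})$, and they ask whether their condition is necessary. Related bounds are known for exponential weights and dual averaging (Maillard & Munos, 2010; Héliou et al., 2020) and for the perturbed leader (Agarwal et al., 2019; Suggala & Netrapalli, 2020). The regret of the latter can be bounded by the Gaussian width of $S$ (Hazan, 2019, Theorem 14.2). These results allow non-convex losses, and all of them grow with $n$ even when $S$ is a ball.

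In many applications only the constraint is non-convex. This is the case for integer lot sizes, for a limit on the number of assets in a portfolio, and for the numerical example of Krichene et al. We therefore look for the weakest relaxation of convexity of $S$ under which convex losses can be learned at a rate that does not depend on the dimension. Uniform fatness turns out to be neither necessary nor sufficient. What matters is the size of the holes of $S$. Up to logarithmic factors, a set whose holes have at most $m$ points admits the same guarantee as a union of $m$ convex sets, although it need not be such a union. Table 1 compares the bounds.

| Losses | Set | Method | $R^{(T)}/T$ |
|---|---|---|---|
| convex | convex | gradient descent (Zinkevich) | $O(1/\sqrt T)$ |
| Lipschitz | $v$-uniformly fat | Hedge (Krichene et al.) | $O\big(\sqrt{(n\log T+\log\frac1v)/T}\big)$ |
| convex | compact | Hedge on anchors (Theorem 1) | $\tilde O\big(\epsilon+\sqrt{\log(2m_\epsilon)/T}\big)$ |
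| convex | compact | minimax strategy (Theorem 2) | $O\big(\sqrt{(1+\log m_0\log T)/T}\big)$ |

*Table 1. Per-round regret for bounded diameter and Lipschitz constant. The notation $\tilde O$ hides powers of $\log T$ only.*

Empty polytopes and Helly numbers are classical in integer programming (Doignon, 1973; Hoffman, 1979). They control the oracle complexity of offline optimization (Basu, 2023) and the size of optimality certificates (Baes et al., 2016). Helly numbers of set systems also appear in learning theory (Bousquet et al., 2020; Raman et al., 2023). Particular online problems with discrete variables are treated by Lesage-Landry et al. (2020) and Ye et al. (2023), and stochastic optimization with integer variables by Cheng et al. (2026). We know of no published dimension-free regret bound for general non-convex sets.

Section 2 defines the hole numbers. Section 3 presents the algorithm and its regret bound, and Section 4 proves the sharper bound. Section 5 contains the lower bounds and the necessary and sufficient condition. Section 6 compares the online and stochastic problems.

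## 2. Holes of a Compact Set

We denote the Euclidean norm by $|\cdot|$. The following assumption is in force except in Section 4, where the norm is arbitrary.

**Assumption 1.** *The set $S$ has diameter at most $D>0$, and the losses are convex and 1-Lipschitz on $\mathbb R^n$.*

For $L$-Lipschitz losses, all regret bounds are multiplied by $L$.

**Definition 2.1** (Hole number). *The* core *of points $a_1,\dots,a_N$ is the set of their convex combinations in which every weight is at most $1/2$. It is empty if $N=1$. For $\epsilon\ge0$, points of $S$ form an* $\epsilon$-hole *if every point of their core is at distance greater than $\epsilon$ from $S$. The* hole number *$m_\epsilon=m_\epsilon(S)\ge1$ is the supremum of the sizes of $\epsilon$-holes.*

The hole number is non-increasing in $\epsilon$, and $m_0=1$ exactly when $S$ is convex. The points of an $\epsilon$-hole are more than $2\epsilon$ apart, so $m_\epsilon\le(1+D/\epsilon)^n$. It is often far smaller.

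The *Helly number* $h(S)$ is the least $h\ge1$ such that a finite family of convex sets has a common point in $S$ whenever every subfamily of at most $h$ sets does.

**Lemma 1.**

*(a) If $S$ is a union of $N$ convex sets, then $m_0\le N$.*

*(b) If $S$ is a linear image of $C\cap(\mathbb Z^d\times\mathbb R^{N})$ with $C$ convex, then $m_0\le2^d$.*

*(c) For every $S$, $m_0\le h(S)$.*

*(d) If $S$ consists of the vectors in the unit ball with at most $q$ nonzero coordinates, then $m_\epsilon\le((q+1)/\epsilon^2)^{q+1}$ for $0<\epsilon<1$.*

*Proof.* In (a), two of any $N+1$ points lie in the same convex set. In (b), two of any $2^d+1$ points have preimages whose integer parts agree modulo 2; this is the midpoint argument of Lubin et al. (2022). In both cases their midpoint is in $S$.

For (c), take $h+1$ points of $S$, and let $C_i$ be the convex hull of all of them except $a_i$. Any $h$ of the $C_i$ share a point of $S$, so some $s\in S$ lies in all of them. For every vector $\theta$, $\langle\theta,s\rangle$ is then at most the second largest of the numbers $\langle\theta,a_i\rangle$, hence at most the maximum of $\langle\theta,\cdot\rangle$ on the core. By separation, $s$ lies in the core.

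For (d), let $p=\lceil\epsilon^{-2}\rceil$, and take more than $(q+1)!\,(p-1)^{q+1}$ points. Pad each support to size $q+1$ with dummy elements of its own. By the sunflower lemma (Erdős & Rado, 1960), there are $p$ padded supports whose pairwise intersections all equal one set $I$, and $|I|\le q$. Outside $I$, these $p$ points have disjoint supports. Their average is therefore within $p^{-1/2}\le\epsilon$ of its restriction to $I$, which belongs to $S$. □

The threshold $1/2$ can be lowered by iteration.

**Lemma 2.** *Any $(m_\epsilon+1)^j$ points of $S$ have a convex combination, with all weights at most $2^{-j}$, that is within $j\epsilon$ of $S$.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, split the points into $m_\epsilon+1$ equal groups. By induction, group $i$ has a combination $y_i$, with weights at most $2^{1-j}$, within $(j-1)\epsilon$ of some $s_i\in S$. The $s_i$ are too many to form an $\epsilon$-hole, so some convex combination $\sum\alpha_is_i$ with $\alpha_i\le1/2$ is within $\epsilon$ of $S$. Take $\sum\alpha_iy_i$. □

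## 3. A General Regret Bound

Gradient descent relies on the fact that a strongly convex function grows quadratically away from its minimizer over a convex set. On a non-convex set this fails. We show that it holds approximately if the minimizer is replaced by a short list of points, which we call anchors. They play a role similar to the certificates of Baes et al. (2016).

Fix integers $K,\tau\ge1$ and reals $\lambda,\epsilon>0$. Let $j=\lceil\log_2(16K)\rceil$, and for $0\le k\le K$ set

$$\tau_k=2^k\tau,\qquad\Lambda_k=(K+k)\lambda,\qquad\kappa_k=\frac{\lambda}{6\tau_k},\qquad\delta_k=140K^2j\epsilon\,\tau_k.$$

---

**Algorithm 1** Hedge on anchors, $\mathcal H_k(c)$, with center $c\in S$ and horizon $\tau_k$.

If $k=0$, play $c$ in every round. Otherwise:

1. Run $\mathcal H_{k-1}(c)$ for the first $\tau_{k-1}$ rounds. Let $F$ be the sum of the losses of these rounds, and define
$$G(s)=F(s)+\Lambda_k|s-c|^2,\qquad g_a(s)=G(s)-G(a)-\Lambda_{k-1}|s-a|^2.$$
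2. Start with $A=\emptyset$. While the set $\{s\in S:g_a(s)\le-\delta_k\text{ for all }a\in A\}$ is nonempty, add to $A$ a minimizer of $G$ on this set.
3. In the remaining rounds, simulate $\mathcal H_{k-1}(a)$ for each $a\in A$, and call its distributions $x_a^{(t)}$. Play $\sum_ap^{(t)}_ax_a^{(t)}$, where $p^{(t)}$ is given by Hedge with uniform initial weights, learning rate $\kappa_k/8$, and losses
$$u_a^{(t)}=\mathbb E_{x_a^{(t)}}[\ell^{(t)}]-\ell^{(t)}(c)+\tfrac32\kappa_k\big(b_a^{(t)}\big)^2,\qquad b_a^{(t)}=\mathbb E_{s\sim x_a^{(t)}}|s-c|.$$

---

The algorithm builds no cover of $S$. Each anchor minimizes a convex function over $S$ subject to convex constraints. Nested copies of Hedge are used for chaining by Gaillard & Gerchinovitz (2015), and the quadratic correction in step 3 follows the idea of the surrogate losses of van Erven & Koolen (2016).

### 3.1. The Number of Anchors

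**Lemma 3.** *Step 2 terminates, and its output satisfies:*

*(i) for every $s\in S$ there is $a\in A$ with $G(a)+\Lambda_{k-1}|s-a|^2\le G(s)+\delta_k$;*

*(ii) $|a-c|\le4\tau_{k-1}/\lambda$ for all $a\in A$;*

*(iii) $|A|<(m_\epsilon+1)^j$.*

*Proof.* Write $\delta=\delta_k$ and $M=\tau_{k-1}$, so that $F$ is $M$-Lipschitz. If $a$ is chosen before $a'$, then $G(a)\le G(a')$, and hence $g_{a'}(a)\le g_a(a')\le-\delta$. Since $g_a(a')+g_{a'}(a)=-2\Lambda_{k-1}|a-a'|^2$, any two distinct anchors satisfy

$$g_a(a')\le-\delta,\qquad|a-a'|^2\ge\frac{\delta}{2K\lambda}.\tag{1}$$

By compactness the loop stops, and its stopping condition gives (i).

Expanding the square gives

$$g_a(s)=F(s)-F(a)+\lambda|s-a|^2+2\Lambda_k\langle a-c,s-a\rangle.\tag{2}$$

The first anchor $a_1$ has $G(a_1)\le G(c)$, so $|a_1-c|\le M/\Lambda_k$. By (2), $g_{a_1}(s)\ge\lambda|s-a_1|^2-3M|s-a_1|$. Every anchor is therefore within $3M/\lambda$ of $a_1$, which proves (ii).

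Suppose (iii) fails. By Lemma 2, some convex combination $y=\sum_a\alpha_aa$ with $\alpha_a\le1/(16K)$ is within $j\epsilon$ of $S$. Fix $a\in A$. By (2), $g_a-\lambda|\cdot|^2$ is convex. Together with (1), this gives

$$\begin{aligned}g_a(y)&\le\sum_{a'}\alpha_{a'}g_a(a')-\frac\lambda2\sum_{a',a''}\alpha_{a'}\alpha_{a''}|a'-a''|^2\\&\le-\delta\Big(1-\frac1{16K}\Big)\Big(1+\frac1{4K}\Big)\le-\delta-\frac{\delta}{8K}.\end{aligned}$$

Let $s$ be a point of $S$ nearest to $y$. Then $|s-y|\le|y-a|\le6M/\lambda$, so $|s-a|\le12M/\lambda$. By (2) and (ii),

$$g_a(s)-g_a(y)\le(M+18M+16KM)\,|s-y|\le35KMj\epsilon=\frac{\delta}{8K}.$$

Thus $g_a(s)\le-\delta$ for every $a\in A$, which contradicts the stopping condition. □

### 3.2. The Regret of Hedge on Anchors

Let $H=j\log(m_\epsilon+1)$, and define

$$Q_0=\frac{\tau^2}{4\Lambda_0},\qquad Q_k=2Q_{k-1}+\delta_k+\frac{48\tau_kH}{\lambda}.$$

The next lemma bounds the regret and, at the same time, the distance of the algorithm from its center. The second bound lets the calling procedure use a large learning rate.

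**Lemma 4.** *Let $x^{(t)}$ be the distributions played by $\mathcal H_k(c)$, and let $w^{(t)}=\mathbb E_{s'\sim x^{(t)}}|s'-c|$. For every $s\in S$,*

$$\sum_{t=1}^{\tau_k}\Big(\mathbb E_{x^{(t)}}[\ell^{(t)}]+\kappa_k\big(w^{(t)}\big)^2\Big)\le\sum_{t=1}^{\tau_k}\ell^{(t)}(s)+\Lambda_k|s-c|^2+Q_k.\tag{3}$$

*Proof.* We use induction on $k$. For $k=0$, the claim follows from $\tau|s-c|\le\Lambda_0|s-c|^2+Q_0$. Let $k\ge1$, and let $a$ be the anchor that Lemma 3(i) assigns to $s$.

Apply the induction hypothesis to the first half of the rounds, with comparator $a$. Since $\kappa_k\le\kappa_{k-1}$, these rounds contribute to the left side of (3) at most

$$F(a)+\Lambda_{k-1}|a-c|^2+Q_{k-1}.\tag{4}$$

Now consider the second half, dropping the superscript $t$. By Lemma 3(ii) and induction, every point that $\mathcal H_k(c)$ can play is within $4\tau_k/\lambda$ of $c$. For every $a'\in A$ we thus have $\frac32\kappa_kb_{a'}\le1$ and $|u_{a'}|\le2b_{a'}$. With $\eta=\kappa_k/8$, it follows that $\eta|u_{a'}|\le1$ and $\eta u_{a'}^2\le\frac12\kappa_kb_{a'}^2$.

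The inequality $e^{-z}\le1-z+z^2$ for $z\ge-1$ gives the usual second-order bound for Hedge,

$$\sum_t\sum_{a'}p_{a'}\big(u_{a'}-\eta u_{a'}^2\big)\le\sum_tu_a+\frac{\log|A|}{\eta}.$$

Since $w^2\le\sum_{a'}p_{a'}b_{a'}^2$ and $\log|A|\le H$, we obtain

$$\sum_t\big(\mathbb E_x[\ell]+\kappa_kw^2\big)\le\sum_t\big(\mathbb E_{x_a}[\ell]+\tfrac32\kappa_kb_a^2\big)+\frac{48\tau_kH}{\lambda}.$$

Let $w_a=\mathbb E_{s'\sim x_a}|s'-a|$. Then $b_a^2\le(w_a+|a-c|)^2\le\frac43w_a^2+4|a-c|^2$, so

$$\tfrac32\kappa_kb_a^2\le\kappa_{k-1}w_a^2+\frac{\lambda}{\tau_k}|a-c|^2.$$

Let $F'$ be the sum of the losses of the second half. By the induction hypothesis for $\mathcal H_{k-1}(a)$, this half contributes at most

$$F'(s)+\Lambda_{k-1}|s-a|^2+\lambda|a-c|^2+Q_{k-1}+\frac{48\tau_kH}{\lambda}.\tag{5}$$

The sum of (4) and (5) is $F'(s)+G(a)+\Lambda_{k-1}|s-a|^2+Q_k-\delta_k$. By the choice of $a$, this is at most $F'(s)+G(s)+Q_k$, which is the right side of (3). □

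**Theorem 1** (Hedge on any compact set). *Let $K\ge1$, $\epsilon>0$ and $T=2^K\tau$. For a suitable $\lambda$ and any $c\in S$, the regret of $\mathcal H_K(c)$ satisfies*

$$\frac{R^{(T)}}{T}\le2^{(1-K)/2}D+140K^3j\epsilon+20KD\sqrt{\frac{j\log(m_\epsilon+1)}{T}}.\tag{6}$$

*In particular, for a universal constant $C$ and every $T\ge1$,*

$$V_T(S)\le C\log^4(2T)\,\inf_{\epsilon>0}\Big(\epsilon T+D\sqrt{T\log(2m_\epsilon)}\Big).\tag{7}$$

*Proof.* Solving the recursion for $Q_k/\tau_k$ and applying Lemma 4 gives

$$\frac{R^{(T)}}{T}\le\frac{2K\lambda D^2}{T}+\frac1\lambda\Big(\frac{\tau}{4K}+48KH\Big)+140K^3j\epsilon.$$

The minimum over $\lambda$ of the first two terms is $D\sqrt{2^{1-K}+384K^2H/T}$, which proves (6). Any horizon can be extended to a multiple of $2^K$ by appending zero losses. Taking $K=\lfloor\log_2T\rfloor+1$ and $\tau=1$, and using $j\le4K$, we obtain (7). □

**Corollary 1.** *On the $q$-sparse vectors of the unit ball of $\mathbb R^n$, the regret is $\tilde O(\sqrt{qT})$, uniformly in $n$.*

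*Proof.* The claim is trivial if $q\ge T$. Otherwise use (7) and Lemma 1(d) with $\epsilon=T^{-1/2}$. □

By comparison, running Hedge over all supports gives $O(\sqrt{qT\log(en/q)})$.

## 4. A Sharper Bound in Any Norm

When $m_0$ is finite, most of the logarithmic loss in (7) can be removed. We work in the setting of dual averaging. The losses are convex and 1-Lipschitz for an arbitrary norm $\|\cdot\|$. A function $\psi$ on $\operatorname{conv}S$ satisfies

$$\psi(y)\ge\psi(z)+\langle\nabla\psi(z),y-z\rangle+\tfrac12\|y-z\|^2,\qquad\sup\psi-\inf\psi\le\Theta^2/2.$$

In the Euclidean case one may take $\Theta=D$.

The proof uses minimax duality (Abernethy et al., 2009) and bounds regret by mutual information, as in Russo & Van Roy (2016) and Bubeck et al. (2015). For a random sequence of losses taking finitely many values, let $\mathcal F_t=\sigma(\ell^{(1)},\dots,\ell^{(t)})$ and $f^{(t)}=\mathbb E[\ell^{(t)}\mid\mathcal F_{t-1}]$. Let $X$ be an $\mathcal F_T$-measurable minimizer of $\sum_t\ell^{(t)}$ on $S$.

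**Lemma 5.** *$V_T(S)$ is at most the supremum, over all such sequences, of*

$$\sum_{t=1}^T\mathbb E\Big[\min_Sf^{(t)}-\ell^{(t)}(X)\Big].\tag{8}$$

*Proof.* Subtract constants so that all losses vanish at one point of $S$. By the Arzelà–Ascoli theorem, they have a finite $\gamma$-net $\mathcal N$ for the uniform norm on $S$. Let $S'$ be a finite $\gamma$-net of $S$.

Consider the finite game in which the adversary picks a sequence in $\mathcal N^T$, the player picks a rule mapping past losses to $S'$, and the payoff is the regret against $S$. Against a mixed adversary, minimizing $f^{(t)}$ over $S'$ has expected regret at most (8) plus $\gamma T$. By von Neumann's theorem, one mixed rule achieves the supremum of these bounds on every sequence. Its marginals define $x^{(t)}$. Rounding arbitrary losses to $\mathcal N$ costs at most $2\gamma T$, and we let $\gamma\to0$. □

The next lemma shows that any distribution on $S$ can be fused, in the sense of Elton & Hill (1992), into at most $m_0$ atoms that remain in $S$.

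**Lemma 6.** *Let $m_0<\infty$, and let $U$ take finitely many values in $S$. There is a jointly distributed $Y$, taking at most $m_0$ values, all in $S$, such that $\mathbb E[U\mid Y]=Y$.*

*Proof.* Let $\mu$ be the law of $U$. Let $\mathcal Q$ be the compact set of distributions $q$ on the support of $\mu$ whose mean $\bar q$ lies in $S$. It contains the point masses. Each decomposition $\mu=\sum_i\pi_iq_i$ with $q_i\in\mathcal Q$ and $\pi_i>0$ defines a variable $Y$ with values $\bar q_i$ and $\mathbb E[U\mid Y]=Y$. Choose a decomposition that minimizes $\sum_i\pi_i|\bar q_i|^2$. One exists because the convex hull of $\{(q,|\bar q|^2):q\in\mathcal Q\}$ is compact.

Suppose that $m_0+1$ of the means $\bar q_i$ are distinct. Then some convex combination $\sum\alpha_i\bar q_i$ of these, with $\alpha_i\le1/2$, lies in $S$. For small $\gamma>0$, lower each of the corresponding $\pi_i$ by $\gamma\alpha_i$, and add the component $\sum\alpha_iq_i\in\mathcal Q$ with weight $\gamma$. By strict convexity this decreases the objective, a contradiction. □

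**Theorem 2.** *For every compact $S$ with $m_0<\infty$ and every $T\ge1$,*

$$V_T(S)\le\Theta\sqrt T\,\Big(1+2\sqrt{\log m_0\cdot\log_2(2T)}\Big).\tag{9}$$

*Proof.* We bound (8) in three steps.

*Step 1: a martingale inside $S$.* Set $Y_T=X$. For $t=T-1,\dots,0$, apply Lemma 6 to the conditional law of $Y_{t+1}$ given $\mathcal F_t$. Draw $Y_t$ accordingly from $Y_{t+1}$ and the first $t$ losses, using fresh randomness. Then $Y_t\in S$, it takes at most $m_0$ values given $\mathcal F_t$, and $\mathbb E[Y_{t+1}\mid\mathcal F_t,Y_t]=Y_t$. Put $Y_t=\mathbb EX$ for $t<0$.

The variables $(Y_r)_{r<t}$ depend only on $Y_t$, the first $t$ losses, and fresh randomness. Hence $(Y_t)$ is a martingale for the filtration $\sigma(\mathcal F_t,(Y_r)_{r\le t})$. Strong convexity gives $\mathbb E\|Y_t-Y_{t-l}\|^2\le2\,\mathbb E[\psi(Y_t)-\psi(Y_{t-l})]$. Summing, for every lag $l\ge1$,

$$\sum_{t\le T}\mathbb E\|Y_t-Y_{t-l}\|^2\le l\,\Theta^2.\tag{10}$$

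By Jensen's inequality and the Lipschitz condition,

$$\mathbb E\,\ell^{(t)}(X)\ge\mathbb E\,\ell^{(t)}(Y_t)\ge\mathbb E\,\ell^{(t)}(Y_{t-1})-\mathbb E\|Y_t-Y_{t-1}\|.$$

Moreover $\min_Sf^{(t)}\le f^{(t)}(Y_{t-1})$. With $\xi^{(t)}=f^{(t)}-\ell^{(t)}$, it follows from (10) that (8) is at most

$$\Theta\sqrt T+\sum_{t=1}^T\mathbb E\,\xi^{(t)}(Y_{t-1}).\tag{11}$$

*Step 2: the total information.* For $r<t$, let $\iota(r,t)$ be the conditional mutual information $I(\ell^{(t)};Y_r\mid\mathcal F_{t-1})$. It is zero for $r<0$. If $r'<r<t$, then $Y_{r'}$ is independent of $\ell^{(t)}$ given $Y_r$ and $\mathcal F_{t-1}$. Therefore

$$\iota(r',t)\le I(\ell^{(t)};Y_r,Y_{r'}\mid\mathcal F_{t-1})=\iota(r,t).\tag{12}$$

For $0\le r<T$, the chain rule bounds $\sum_{t>r}\iota(r,t)$ by the entropy of $Y_r$ given $\mathcal F_r$, which is at most $\log m_0$. By (12), $\iota(t-l,t)$ is non-increasing in $l$. Grouping the lags dyadically gives

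$$\sum_{t=1}^T\sum_{i\ge0}2^i\,\iota(t-2^i,t)\le2\sum_{t=1}^T\sum_{l\ge1}\iota(t-l,t)\le2T\log m_0.\tag{13}$$

*Step 3: chaining in time.* Let $J=\lfloor\log_2T\rfloor+1$. Then $Y_{t-2^J}$ is constant, so $\mathbb E\,\xi^{(t)}(Y_{t-2^J})=0$ and

$$\mathbb E\,\xi^{(t)}(Y_{t-1})=\sum_{i=0}^{J-1}\mathbb E\big[\xi^{(t)}(Y_{t-2^i})-\xi^{(t)}(Y_{t-2^{i+1}})\big].$$

In the $i$-th term, condition on $\mathcal F_{t-1}$ and on the values $y,y'$ of the two points. The result is the difference between two expectations of $\ell^{(t)}(y)-\ell^{(t)}(y')$: one given $\mathcal F_{t-1}$ only, the other given the two points as well. This function is bounded in absolute value by $\|y-y'\|$. By Pinsker's inequality, the Cauchy–Schwarz inequality and (12), the $i$-th term is at most

$$\sqrt{2\,\mathbb E\|Y_{t-2^i}-Y_{t-2^{i+1}}\|^2\;\iota(t-2^i,t)}.$$

By (10), $\sum_{t,i}2^{-i}\,\mathbb E\|Y_{t-2^i}-Y_{t-2^{i+1}}\|^2\le J\Theta^2$. Combining this with (13) by Cauchy–Schwarz, the sum in (11) is at most $2\Theta\sqrt{JT\log m_0}$. □

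**Corollary 2.** *In the Euclidean case, for $T\ge2$, a set of Helly number $h$ has $V_T(S)=O(D\sqrt{T\log T\log(2h)})$. A set represented as in Lemma 1(b) with $d\ge1$ integer variables has $V_T(S)=O(D\sqrt{dT\log T})$, whatever the range of the integer variables and the number of continuous ones.*

*Proof.* Combine Theorem 2 with Lemma 1. □

**Remark 1.** For convex $S$, (9) is the bound $\Theta\sqrt T$ of dual averaging. On the $m$ basis vectors of $\mathbb R^m$, the convex losses $\max(0,\max_{i\in B}s_i)$ realize every binary loss vector. The lower bound $\Omega(\sqrt{T\log m})$ for $m$ experts (Cesa-Bianchi & Lugosi, 2006) thus shows that (9) is optimal up to a factor $\sqrt{\log T}$.

## 5. Lower Bounds

We return to the Euclidean norm. Both lower bounds use random losses. A lower bound on the expected regret also bounds the worst-case regret from below.

### 5.1. A Necessary and Sufficient Condition

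**Theorem 3.** *For every compact $S$ and $\epsilon>0$,*

$$V_T(S)\ge\epsilon\min\{T,\lfloor\log_2m_\epsilon\rfloor\}.\tag{14}$$

*Consequently, let $\mathcal S$ be a family of compact sets of diameter at most $D$, in any dimensions. Then $\sup_{S\in\mathcal S}V_T(S)/T\to0$ if and only if $\sup_{S\in\mathcal S}m_\epsilon(S)<\infty$ for every $\epsilon>0$.*

*Proof.* Let $T'$ be the minimum in (14), and take $2^{T'}$ points of an $\epsilon$-hole. In each of the first $T'$ rounds, split the surviving points into two halves, with convex hulls $C_1$ and $C_2$. Keep one half at random, and let the loss be the distance to its hull. Use zero losses afterwards. The last survivor has total loss zero.

For $s\in S$, let $y_i$ be the point of $C_i$ nearest to $s$. The midpoint of $y_1$ and $y_2$ lies in the core of the hole. The conditional expected loss of $s$ is therefore

$$\tfrac12|s-y_1|+\tfrac12|s-y_2|\ge\big|s-\tfrac12(y_1+y_2)\big|>\epsilon.$$

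This proves (14), and hence necessity. For sufficiency, use (6): choose $K$ large, then $\epsilon$ small, and let $T\to\infty$. □

**Remark 2.** Uniform fatness is not necessary, since the sparse sets of Corollary 1 have no volume. It is not sufficient either. Let $B$ be the unit ball of $\mathbb R^n$, and let $S$ be the union over $i\le n$ of the convex hulls of $B\times[-1,0]$ and $(e_i,1)$. This set lies in $B\times[-1,1]$, so it is $\frac12$-uniformly fat. Points $(y,z)$ of the $i$-th hull satisfy $2z-y_i\le1$, whereas $2z-y_i\ge3/2$ on the core of the $n$ apexes. Hence $m_{1/5}(S)\ge n$.

### 5.2. Optimality of the Regret Bound

The bound (7) multiplies $\sqrt{T\log m_\epsilon}$ by the full diameter, even if all holes are shallow. One might expect a chaining argument over $\epsilon$ to improve this. It does not, because an adversary can lead the player through many shallow holes in succession.

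**Theorem 4.** *For all integers $d,r\ge1$ there is a compact set $S_{d,r}$ of diameter at most $\sqrt2$ such that $m_0\le2^r+d$, $m_\epsilon=1$ for $\epsilon\ge\sqrt{2/d}$, and*

$$V_T(S_{d,r})\ge\frac{T}{4\sqrt d}\qquad\text{for all }T\le dr.$$

*Proof.* Let $\rho=1/\sqrt d$. Index the coordinates by the words $v$ of lengths $1,\dots,d$ over $\{1,\dots,2^r\}$, and let

$$P=\Big\{s\ge0:\sum_{|v|=l}s_v\le\rho\ \text{ for }l=1,\dots,d\Big\}.$$

This polytope has diameter at most $\sqrt2$. For each word $v$ of length less than $d$, including the empty word, let

$$U_v=\{s\in P:\ s_w>\rho/2\text{ for all nonempty prefixes }w\text{ of }v,\ \ s_{vi}<\rho/2\text{ for all letters }i\}.$$

Here a word counts as a prefix of itself. Each $U_v$ is nonempty, convex and relatively open in $P$, and is defined by at most $2^r+d$ inequalities.

The sets $U_v$ are disjoint. If $v$ is a proper prefix of $v'$, their conditions conflict at a child of $v$. If neither is a prefix of the other, a common point would have two coordinates of the same length above $\rho/2$. Define

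$$S=S_{d,r}=P\setminus\bigcup_vU_v.$$

*Hole numbers.* The core of a 0-hole with at least two points is connected and misses $S$, so it lies in a single $U_v$. Each point of the hole violates one of the inequalities of $U_v$. No two violate the same one, since their midpoint would violate it too. Hence $m_0\le2^r+d$.

Call a *face* of $U_v$ the subset of $P$ on which one of its inequalities is an equality and the others hold weakly. A face is convex and lies in the closure of $U_v$ but outside $U_v$. It cannot meet any other $U_{v'}$, because that set is relatively open and disjoint from $U_v$. So every face is contained in $S$.

Given $s\in U_v$, replace its coordinates of length $|v|+1$ by those of $\frac\rho2e_{v1}$. This moves $s$ to a face, by a distance of at most $\sqrt2\rho$. Every point of $P$ is thus within $\sqrt{2/d}$ of $S$, and $m_\epsilon=1$ for $\epsilon\ge\sqrt{2/d}$.

*Regret.* The adversary builds a word of length $d$, spending $r$ rounds on each letter. Let $v$ be the word built so far. In each round it splits the remaining candidates for the next letter into two halves, keeps one half $B$ at random, and plays

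$$\ell(s)=\max\Big\{\max_{w}(\rho-s_w),\ \max_{i\notin B}s_{vi}\Big\},$$

where $w$ ranges over the nonempty prefixes of $v$. This loss is convex, 1-Lipschitz, and nonnegative on $P$.

A point $s\in S$ is not in $U_v$, so either some $s_w\le\rho/2$ or some $s_{vi}\ge\rho/2$. In both cases its conditional expected loss is at least $\rho/4$. On the other hand, the point equal to $\rho$ on the prefixes of the final word, and zero elsewhere, lies in $S$ and has zero loss in every round. □

**Corollary 3.** *Fix $p>0$. Among all compact sets of diameter at most $\sqrt2$ with $\log m_\epsilon\le\epsilon^{-p}$ for all $\epsilon>0$, the worst minimax regret is $\tilde\Theta\big(T^{(p+1)/(p+2)}\big)$.*

*Proof.* For the upper bound, take $\epsilon=T^{-1/(p+2)}$ in (7). For the lower bound, let $r=\lfloor(d/2)^{p/2}\rfloor$. For large $d$ we have $\log(2^r+d)\le r$, so $S_{d,r}$ belongs to the class. The least $d$ with $dr\ge T$ is of order $T^{2/(p+2)}$. □

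## 6. Comparison with Stochastic Optimization

In stochastic optimization, the losses are drawn independently from an unknown law with mean $f$. One returns a point $\hat s\in S$, whose excess risk is $\mathbb Ef(\hat s)-\min_Sf$. On a convex subset of Euclidean space, the minimax excess risk and the minimax per-round regret are both of order $D/\sqrt T$. On non-convex sets they can differ polynomially.

**Proposition 1.** *Let $T=r^3$ and $S=S_{r^2,r}$. Then $V_T(S)/T\ge T^{-1/3}/4$, while excess risk $O(T^{-1/2})$ can be achieved on $S$ with $3T$ samples.*

*Proof.* The first claim is Theorem 4. For the second, write $D=\sqrt2$, $\epsilon=\sqrt2/r$, $N=2^r+r^2$ and $f^\star=\min_Sf$. On a compact convex set of diameter at most $D$, averaged stochastic gradient descent has excess risk at most $D/\sqrt T$ after $T$ samples (Nemirovski et al., 2009).

Run this method on $P$ with the first $T$ samples, obtaining $\hat y$. If $\hat y\in S$, it is our only candidate. Otherwise $\hat y$ lies in some $U_v$. We then run the method on each nonempty face of $U_v$ with the next $T$ samples, obtaining at most $N$ candidates in $S$. The segment from $\hat y$ to a minimizer of $f$ on $S$ meets one of these faces, at a point where

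$$f\le\max\{f(\hat y),f^\star\}\le f^\star+f(\hat y)-\min_Pf.$$

Hence there is a candidate $\tilde s$, determined by $f$ and the first $2T$ samples, with $\mathbb Ef(\tilde s)\le f^\star+2D/\sqrt T$.

Return the candidate $\hat s$ that minimizes the average $\hat f$ of the last $T$ losses. Since $\mathbb E\hat f(\hat s)\le\mathbb Ef(\tilde s)$, its excess risk $\mathcal E$ satisfies

$$\mathcal E\le2D/\sqrt T+\mathbb E[(f-\hat f)(\hat s)].$$

We bound the last term by a decomposition used by Carmon et al. (2024). Let $y^\circ$ minimize $f$ on $P$. Subdifferentiation commutes with expectation (Rockafellar & Wets, 1982), so we may choose subgradients $\gamma_\ell\in\partial\ell(y^\circ)$ with $\langle\mathbb E\gamma_\ell,s-y^\circ\rangle\ge0$ on $P$. Write

$$\ell(s)=\ell(y^\circ)+\langle\gamma_\ell,s-y^\circ\rangle+B_\ell(s),\qquad0\le B_\ell(s)\le2D.$$

The constant term contributes zero to $\mathbb E[(f-\hat f)(\hat s)]$, and the linear term at most $D/\sqrt T$.

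Let $\bar B$ and $\hat B$ be the true and empirical means of $B_\ell$. Since $y^\circ$ is within $\epsilon$ of $S$, we have $\bar B(s)\le f(s)-f^\star+\epsilon$. For each candidate and $\eta>0$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$\mathbb E\exp\big(\eta T(\bar B-\hat B-\eta D\bar B)\big)\le1.$$

Summing over the candidates and applying Jensen's inequality, we obtain

$$\mathcal E\le\frac{3D}{\sqrt T}+\eta D(\mathcal E+\epsilon)+\frac{\log N}{\eta T}.$$

With $\eta=1/(2D\sqrt r)$ and $\log N\le2r$, this gives $\mathcal E=O(r^{-3/2})=O(T^{-1/2})$. □

## 7. Concluding Remarks

For convex Lipschitz losses, bounded hole numbers are exactly the condition under which sublinear regret is possible independently of the dimension. A recursive Hedge algorithm attains, up to logarithmic factors, the best worst-case rate for each polynomial growth of $\log m_\epsilon$, and it does so without a cover of the set.

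Three questions remain. First, we do not know whether the factor $\sqrt{\log T}$ in Theorem 2 is necessary. Second, the bounds (7) and (14) do not determine the rate of every individual set; the construction of Theorem 4 suggests that this rate also depends on how the holes are arranged. Third, Algorithm 1 simulates up to $(m_\epsilon+1)^{jK}$ copies of its base case at once. This number does not involve $n$, but it would be useful to make it polynomial in $m_\epsilon$ and $T$.
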